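# The Exact Value of Nonlinear Activation in Reservoir Computing-Based MIMO-OFDM Symbol Detection

Claude

*Autonomous unpublished manuscript*

***Abstract*— An echo state network (ESN) used for MIMO-OFDM symbol detection applies a nonlinear recurrent map to the received time-domain samples. We ask how much the nonlinearity can lower the test loss when the link itself is linear, and we find the answer with its exact constant. With $N$ subcarriers and a constellation of excess kurtosis $\kappa$, the best detector with memory $W$ improves on the best linear one by $(C_H+o(1))(\kappa W/2N)^2$. This holds throughout the range $1\ll W\ll N$, and $C_H$ is an explicit channel integral. For ESNs with contraction factor $\lambda<1$, bounded weights and any number of neurons, the largest gain of a network over its own linearization obeys the same formula with $W=\ln N/\ln(1/\lambda)$. Both results follow from a new expansion of the posterior mean in linear Gaussian channels. The expansion allows discrete inputs and deterministic matrices, and its error does not depend on the dimensions.**

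***Index Terms*— Reservoir computing, echo state network, MIMO-OFDM, symbol detection, nonlinear estimation, Edgeworth expansion.**

## I. Introduction

Reservoir computing suits wireless receivers because only a linear readout must be learned from the pilots. Jere, Safavinejad and Liu [1] bound the generalization error of the echo state network (ESN) and use the bound to select the reservoir size of a MIMO-OFDM detector. Their network is contractive, has bounded weights, and regresses the transmitted time-domain samples on the received ones. With a skip connection from input to output, the best size in their experiments is four neurons, the smallest size tried.

This raises a question that a generalization bound cannot settle: *how much could the nonlinear neurons contribute, given unlimited training and unlimited reservoir size?* For Gaussian signals the answer is nothing. An OFDM signal, however, is a unitary transform of QAM symbols, and a receiver that sees a whole symbol can gain greatly by slicing them. A contractive reservoir sees only part of a symbol.

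### A. Our Contributions

- We expand the posterior mean in any linear Gaussian channel in which each input is individually weak. The error bound is dimension-free and holds in every direction (Theorem 1).
- We determine the gain of the best nonlinear MIMO-OFDM detector with a given memory. It is quadratic in the memory, and a time-invariant cubic filter attains it (Theorem 2).
- We determine the largest nonlinear gain over contractive ESNs of all sizes and all Lipschitz activations, and show that tanh networks attain it (Theorem 3).

Sec. II reviews earlier work. Sec. III develops the expansion, and Sec. IV applies it to symbol detection. Sec. V evaluates the formulas, and Sec. VI concludes.

*Notation:* $|\cdot|$ is the Euclidean norm, and $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. For random quantities, $\|\cdot\|$ and $\|\cdot\|_4$ are the $L^2$ and $L^4$ norms. Entrywise products and powers are written $\mathbf A\circ\mathbf B$ and $\mathbf A^{\circ j}$. We put $\mathrm{He}(x;v)=x^3-3vx$. The constant $C$ may change from line to line.

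## II. Related Work

### A. Reservoir Computing-Based Symbol Detection

ESN detectors for MIMO-OFDM were introduced in [2] and extended in [3]. The bounds in [1], [4] control the gap between training and test loss, but not the smallest attainable loss. The analysis in [5] assumes a linear activation for tractability and examines nonlinear activations by simulation. A recent study of a related waveform [6] computes a causal linear benchmark and cautions that it does not bound a nonlinear reservoir. We know of no earlier result that quantifies this difference for OFDM.

### B. Near-Gaussianity of Linear Mixtures

The OFDM envelope converges weakly to a Gaussian process [7], but weak convergence gives no rate for conditional means. Hall and Li [8] showed that regressions on typical one-dimensional projections are almost linear. Reeves [9] obtained entropic bounds for random projections, which at fixed noise are informative up to logarithmic dimension.

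The closest sharp result is due to Bobkov, Chistyakov and Götze [10]. For a scalar sum of $n$ symmetric variables with fourth cumulant $\kappa_4$, they show under moment and smoothness conditions that the relative Fisher information is asymptotic to $\kappa_4^2/(6n^2)$. For Gaussian-smoothed sums, Theorem 1 extends this leading term to deterministic matrices of any size.

The high-dimensional results [11]–[13] are upper bounds. The first treats deterministic projections of inputs with a spectral gap, and the others treat sums of i.i.d. vectors. None identifies a leading term for consecutive Fourier coefficients of discrete symbols.

Our proof resamples one coordinate from its conditional law, a device from Stein's method (see, e.g., [14]). Lemma 1 is a low-SNR expansion of the kind studied in [15].

## III. The Posterior Mean With Weak Inputs

### A. Problem Formulation

We observe $\mathbf r=\mathbf V\mathbf s+\mathbf z$, where $\mathbf V$ is a real deterministic matrix and $\mathbf z\sim\mathcal N(\mathbf 0,\mathbf I)$ is independent of $\mathbf s$. Define

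$$\mathbf K=\mathbf V^T\mathbf V,\qquad \mathbf P=\mathbf K(\mathbf I+\mathbf K)^{-1},\qquad \boldsymbol\xi=\mathbf V^T\mathbf z,\qquad \mathbf u=\mathbf s-\boldsymbol\xi .$$

For a white input, the linear minimum mean squared error (LMMSE) estimate of $\mathbf s$ is $\mathbf m=(\mathbf I+\mathbf K)^{-1}\mathbf V^T\mathbf r$. Direct computation gives

$$\mathbf m=\mathbf P\mathbf s+(\mathbf I-\mathbf P)\boldsymbol\xi,\qquad \mathbf s-\mathbf m=(\mathbf I-\mathbf P)\mathbf u,\qquad \boldsymbol\xi-\mathbf m=-\mathbf P\mathbf u, \tag{1}$$

and $\mathbb E\,\mathbf m\mathbf m^T=\mathbb E\,\mathbf m\boldsymbol\xi^T=\mathbf P$.

A linear form $\mathbf w^T\mathbf s+\mathbf c^T\mathbf z$ is uncorrelated with $\mathbf r$ exactly when $\mathbf c=-\mathbf V\mathbf w$. Every LMMSE error therefore has the form $\mathbf w^T\mathbf u$. The best nonlinear estimator lowers its mean square by $\|\mathbb E[\mathbf w^T\mathbf u\mid\mathbf r]\|^2$, which is the quantity we seek.

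### B. Main Results

*Assumption 1:* The $s_k$ are i.i.d. and symmetric, with $\mathbb Es_k^2=1$ and $|s_k|\le b$. Their fourth and sixth cumulants are $\kappa_4$ and $\kappa_6$.

*Assumption 2:* $\|\mathbf K\|_{\rm op}\le\Lambda$ and $\max_kK_{kk}\le\alpha$, where $\alpha\le1\le\Lambda$.

In this section and Appendix A, constants depend only on $b$.

**Theorem 1:** *Under Assumptions 1 and 2, let $Q_{\mathbf w}=\frac{\kappa_4}{6}\sum_kw_k\,\mathrm{He}(m_k;P_{kk})$. For every $\mathbf w$,*

$$\|\mathbb E[\mathbf w^T\mathbf u\mid\mathbf r]\|\le C\sqrt\Lambda\,\alpha|\mathbf w|, \tag{2}$$

$$\|\mathbb E[\mathbf w^T\mathbf u\mid\mathbf r]-Q_{\mathbf w}\|\le C\Lambda\alpha^2|\mathbf w|, \tag{3}$$

$$\|\mathbb E[\mathbf w^T\mathbf u\mid\mathbf r]\|^2=\frac{\kappa_4^2}{6}\,\mathbf w^T\mathbf P^{\circ3}\mathbf w+O(\Lambda^{3/2}\alpha^3|\mathbf w|^2). \tag{4}$$

The columns of $\mathbf V$ may be almost parallel, as they are for neighboring subcarriers seen through a short window.

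### C. Proof Strategy

The proof has three steps:

1. Condition on all inputs but one. This replaces $u_k$ by a cubic function of the noise $\xi_k$.
2. Apply the same conditioning twice more to replace $\xi_k$ by the observable $m_k$.
3. Bound the remainders through their variances, which avoids any factor of the dimension.

We use four standard facts.

- **(F1)** If $\mathbf A\succeq0$, then $\|\mathbf A\circ\mathbf B\|_{\rm op}\le\max_kA_{kk}\,\|\mathbf B\|_{\rm op}$. If also $\mathbf B\succeq0$, then $\mathbf A\circ\mathbf B\succeq0$ [16].
- **(F2)** If $\mathbf X$ has independent centered entries with bounded eighth moments, then $\|\mathbf c^T\mathbf X\|_4\le C|\mathbf c|$ and $\|\mathbf X^T\mathbf B\mathbf X-\mathbb E\,\mathbf X^T\mathbf B\mathbf X\|_4\le C\|\mathbf B\|_F$ [17].
- **(F3)** For smooth $F$, $\|F(\mathbf z)-\mathbb EF\|_4\le C\|\,|\nabla F|\,\|_4$ [18].
- **(F4)** $\operatorname{Var}F(\mathbf s,\mathbf z)\le\mathbb E|\nabla_{\mathbf z}F|^2+\frac12\sum_j\mathbb E(F^{(j)}-F)^2$, where $(j)$ means that $s_j$ is replaced by an independent copy. This combines the Efron–Stein and Gaussian Poincaré inequalities [19].

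**Lemma 1:** *For $a\in[0,1]$, let*

$$\psi(\tau)=\frac{\mathbb E[s\,e^{\tau s-as^2/2}]}{\mathbb E[e^{\tau s-as^2/2}]},\qquad R(\tau)=(1+a)\psi(\tau)-\tau .$$

*Then $R$ is odd, the functions $\psi,\psi',\psi''$ are bounded by $C$, and*

$$|R''(\tau)|\le C|\tau|,\qquad |R'(\tau)|\le C(a+\tau^2),\qquad \Big|R'(\tau)-\frac{\kappa_4}{2}(\tau^2-a)\Big|\le C(a^2+\tau^4).$$

*Proof:* Each partial derivative of $\psi$ in $(\tau,a)$ is a joint cumulant of $s$ and $-s^2/2$ under a tilted law, and is therefore uniformly bounded. By symmetry $\psi$ is odd. Moreover,

$$\psi'(0)=1-\tfrac a2(\kappa_4+2)+O(a^2),\qquad \psi'''(0)=\kappa_4+O(a).$$

The three bounds follow from Taylor's theorem at $\tau=0$. □

Call $g_l$ *local* if it is a function of $(s_l,\xi_l)$ that is smooth in $\xi_l$ with polynomially bounded derivative. Let $\bar g_l(\xi_l)$ be its average over $s_l$.

**Lemma 2:** *For centered local $g_l$,*

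$$\Big\|\sum_lc_lg_l\Big\|_4\le C|\mathbf c|\max_l\big(\|g_l-\bar g_l\|_4+\sqrt\Lambda\,\|\bar g_l'\|_4\big).$$

*Proof:* Given $\mathbf z$, the variables $X_l=c_l(g_l-\bar g_l)$ are independent and centered. Hence

$$\mathbb E\Big(\sum_l X_l\Big)^4\le3\,\mathbb E\Big(\sum_l X_l^2\Big)^2\le3\Big(\sum_l\|X_l\|_4^2\Big)^2 .$$

For the remaining part, apply (F3) with $|\nabla_{\mathbf z}\sum_l c_l\bar g_l|^2\le\Lambda\sum_l c_l^2(\bar g_l')^2$. □

Next define the centered polynomials

$$q_k=m_k^2+m_k\xi_k+\xi_k^2-2P_{kk}-K_{kk},\qquad \dot q_k=m_k+2\xi_k .$$

**Lemma 3:** *Let either $p_k=q_k$ and $\eta=\sqrt\alpha$, or $p_k=\dot q_k$ and $\eta=1$. Let $g_l$ be centered and local, with $\|g_l-\bar g_l\|_4+\|\partial_\xi g_l\|_4\le\gamma$. For every vector $\mathbf c$ and matrix $\mathbf A$,*

$$\Big\|\sum_kc_kp_k\Big\|_4\le C\sqrt\Lambda\,\eta|\mathbf c|,\qquad \operatorname{Var}\Big(\sum_{k,l}A_{kl}p_kg_l\Big)\le C(\Lambda\eta\gamma\|\mathbf A\|_F)^2 .$$

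*Proof:* Write $\mathbf m=\mathbf L_1\mathbf X$ and $\boldsymbol\xi=\mathbf L_2\mathbf X$, where $\mathbf X=(\mathbf s,\mathbf z)$. Each $\mathbf L_i$ has spectral norm at most $\sqrt\Lambda$ and rows of norm at most $\sqrt\alpha$. Thus $\|\mathbf L_i^T\operatorname{diag}(\mathbf c)\mathbf L_j\|_F\le\sqrt{\Lambda\alpha}\,|\mathbf c|$, and (F2) gives the first claim. Together with Lemma 2, it implies

$$\sum_k\|(\mathbf A\mathbf g)_k\|_4^2\le C\Lambda\gamma^2\|\mathbf A\|_F^2,\qquad \sum_l\|(\mathbf A^T\mathbf p)_l\|_4^2\le C\Lambda\eta^2\|\mathbf A\|_F^2. \tag{5}$$

Put $Z=\mathbf p^T\mathbf A\mathbf g$ and $d_k=|\partial_mp_k|+|\partial_\xi p_k|+\alpha|\partial_m^2p_k|$, so that $\|d_k\|_4\le C\eta$. The chain rule gives

$$|\nabla_{\mathbf z}Z|^2\le C\Lambda\sum_kd_k^2(\mathbf A\mathbf g)_k^2+C\Lambda\sum_l(\partial_\xi g_l)^2(\mathbf A^T\mathbf p)_l^2 .$$

Resampling $s_j$ changes it by some $\Delta_j$ with $|\Delta_j|\le2b$. It changes $m_k$ by $P_{kj}\Delta_j$ and leaves $g_l$ fixed for $l\ne j$. Therefore

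$$Z^{(j)}-Z=\sum_k\Big(\Delta_jP_{kj}\partial_mp_k+\tfrac12\Delta_j^2P_{kj}^2\partial_m^2p_k\Big)(\mathbf A\mathbf g)_k+(\mathbf A^T\mathbf p^{(j)})_j\,(g_j^{(j)}-g_j).$$

We have $\|\mathbf P\|_{\rm op}\le1$ and $\|\mathbf P^{\circ2}\|_{\rm op}\le\alpha$. The squares of the first term thus sum over $j$ to at most $C\sum_kd_k^2(\mathbf A\mathbf g)_k^2$. In the second term, $\mathbf p^{(j)}$ has the law of $\mathbf p$, and $\|g_j^{(j)}-g_j\|_4\le2\gamma$. The claim now follows from (F4), the Cauchy–Schwarz inequality and (5). □

**Lemma 4:** *We have $\|Q_{\mathbf w}\|^2=\frac{\kappa_4^2}{6}\mathbf w^T\mathbf P^{\circ3}\mathbf w+O(\alpha^3|\mathbf w|^2)$ and $\|Q_{\mathbf w}\|\le C\alpha|\mathbf w|$. The latter bound persists if $\mathbf m$ is replaced by any vector $\mathbf B\mathbf s+\boldsymbol\zeta$ of covariance $\mathbf P$, with $\boldsymbol\zeta$ centered Gaussian and independent of $\mathbf s$.*

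*Proof:* Expand $\mathbb E[\mathrm{He}(m_k;P_{kk})\mathrm{He}(m_l;P_{ll})]$ in cumulants. Odd blocks vanish, and the linear terms of $\mathrm{He}$ cancel all partitions that have a pair inside one factor. The resulting matrix is

$$6\mathbf P^{\circ3}+9\kappa_4\,\mathbf P\circ\mathbf D_2+\kappa_6\mathbf D_3,\qquad \mathbf D_j=\mathbf B^{\circ j}(\mathbf B^{\circ j})^T .$$

The matrix $(\mathbf B\mathbf B^T)^{\circ j}$ is the Gram matrix of the $j$th tensor powers of the rows of $\mathbf B$, and $\mathbf D_j$ retains only their diagonal coordinates. Hence $0\preceq\mathbf D_j\preceq\mathbf P^{\circ j}$. By (F1), the displayed matrix is at most $C\mathbf P^{\circ3}\preceq C\alpha^2\mathbf I$.

For $\mathbf m$ itself, $\mathbf B=\mathbf P$. Then (F1) gives $\|\mathbf P\circ\mathbf D_2\|_{\rm op}\le\alpha^3$ and $\|\mathbf D_3\|_{\rm op}\le\alpha^4$. □

Appendix A assembles these lemmas into the proof of Theorem 1.

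### D. Comparison With Gaussian Approximation

Theorem 1 also measures how far $\mathbf r$ is from Gaussian.

**Corollary 1:** *The relative entropy of $\mathbf r$ with respect to the centered Gaussian law of the same covariance is*

$$D=\frac{\kappa_4^2}{48}\sum_{k,l}P_{kl}^4+O(\Lambda^{3/2}\alpha^3\operatorname{tr}\mathbf P). \tag{6}$$

*Proof:* Replace $\mathbf V$ by $\sqrt\nu\,\mathbf V$, where $0\le\nu\le1$. The derivative of $\mathbf P_\nu$ is $\mathbf P_\nu'=(\mathbf I-\mathbf P_\nu)\mathbf K(\mathbf I-\mathbf P_\nu)\succeq0$. The quantity $D$ equals the Gaussian-input mutual information minus $I(\mathbf s;\mathbf r)$. By [20], $\frac{d}{d\nu}I(\mathbf s;\mathbf r)=\frac12\mathbb E|\mathbf V(\mathbf s-\mathbb E[\mathbf s\mid\mathbf r])|^2$. Combining this with (1) and (4) gives

$$\frac{dD}{d\nu}=\tfrac12\operatorname{tr}\big(\mathbf P'_\nu\operatorname{Cov}\mathbb E[\mathbf u\mid\mathbf r]\big)=\frac{\kappa_4^2}{12}\operatorname{tr}(\mathbf P'_\nu\mathbf P_\nu^{\circ3})+O(\Lambda^{3/2}\alpha^3\operatorname{tr}\mathbf P_\nu').$$

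Integration over $\nu$ gives (6). □

As Sec. V shows, $D$ diverges for OFDM windows much longer than $N^{2/3}$. The expansion of the posterior mean remains accurate for all windows of length $o(N)$.

## IV. Nonlinear Gain in Symbol Detection

### A. MIMO-OFDM System Model

Independent OFDM symbols with $N$ subcarriers and a cyclic prefix of length $N_{\rm cp}$ are sent back to back from $N_t$ antennas. Within one symbol,

$$\tilde{\mathbf x}(t)=N^{-1/2}\sum_{k=0}^{N-1}\mathbf S_k\,\omega^{kt},\qquad \omega=e^{2\pi\mathrm i/N},\quad -N_{\rm cp}\le t<N .$$

The entries of the $\mathbf S_k$ are i.i.d. and uniform on a unit-energy square QAM constellation. Put $\kappa=\mathbb E|S|^4-2$, which is $-1$ for QPSK and $-0.68$ for 16-QAM. The variables $\sqrt2\operatorname{Re}S$ and $\sqrt2\operatorname{Im}S$ satisfy Assumption 1 with $\kappa_4=2\kappa$ and $b=\sqrt3$.

The $N_r$ receive antennas observe

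$$\mathbf x(t)=\sum_{l=0}^{L}\mathbf H_l\,\tilde{\mathbf x}(t-l)+\mathbf n(t),$$

where $\mathbf n$ is white circular Gaussian noise of variance $\sigma_n^2>0$. As in [1], the prefix is retained. Let

$$\mathbf H(\theta)=\sum_l\mathbf H_le^{-\mathrm il\theta}\not\equiv\mathbf 0,\qquad \Lambda=1+\max_\theta\|\mathbf H(\theta)\|_{\rm op}^2/\sigma_n^2 .$$

The channel, noise level and constellation stay fixed as $N\to\infty$. From now on, constants may depend on them unless stated otherwise.

We draw $t$ uniformly from the sample positions of a symbol, and norms and inner products include this average. A detector output $f$ has test loss $\mathcal L(f)=\|f-\tilde{\mathbf x}(t)\|^2$, the expected per-sample version of the loss in [1]. The detector may depend on the channel and on independent training data.

The *$W$-window* is $(\mathbf x(t),\dots,\mathbf x(t-W+1))$. Let $\mathbb E_W$ denote conditional expectation given $t$ and this window. Let $\mathcal V_W$ be the space of linear filters $\sum_{a<W}\mathbf F_a\mathbf x(t-a)$, and let $e_W$ be $\tilde{\mathbf x}(t)$ minus its projection on $\mathcal V_W$.

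Put $J=\lfloor N/2\rfloor$ and assume $L\le N/2$. Any $J+L$ consecutive transmitted samples are white, even across a symbol boundary. Hence, for $W\le J$, the second-order statistics of the window are those of a white input and do not depend on $t$.

Let $\mathbf F(\theta)$ be the causal Wiener filter for a white input, and let $\mathcal L_{\rm lin}$ be its loss. Define

$$\mathbf G=\mathbf I-\mathbf F\mathbf H,\qquad \boldsymbol\Pi=\mathbf H^H(\mathbf H\mathbf H^H+\sigma_n^2\mathbf I)^{-1}\mathbf H,\qquad \Psi_{ij}=|\Pi_{ij}|^2\,\Pi_{ij},$$

$$C_H=\frac1{2\pi}\int_0^{2\pi}\operatorname{tr}\big[\mathbf G(\theta)\boldsymbol\Psi(\theta)\mathbf G(\theta)^H\big]\,d\theta. \tag{7}$$

We have $0<C_H\le\mathcal L_{\rm lin}$. The upper bound holds because $0\preceq\boldsymbol\Psi\preceq\mathbf I$ by (F1). For positivity, note that the zeroth coefficient of the causal function $\mathbf G$ is the error covariance, which is positive definite. Thus $\det\mathbf G$ is a nonzero Hardy-class function and is nonzero almost everywhere. So is $\boldsymbol\Psi$.

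### B. Detectors With Finite Memory

**Lemma 5:** *Let $W\le J$. Let $\ell\in\mathbb C^{N_t}$ be a fixed linear function of the last $J+L$ transmitted samples and the last $J$ noise samples. If $\ell\perp\mathcal V_W$, then, with an absolute constant $C$,*

$$\|\mathbb E_W\ell\|\le C\Lambda^{3/2}\,\frac{W+L}{N}\,\|\ell\| .$$

*Proof:* Fix $t$. The window equals $\mathcal H\mathbf U\mathbf S$ plus noise. Here $\mathcal H$ is the block Toeplitz channel matrix, and $\mathbf U$ maps the QAM symbols $\mathbf S$ to the last $W+L$ transmitted samples.

The rows of $\mathbf U$ are orthonormal, and each column has at most $W+L$ nonzero entries, all of modulus $N^{-1/2}$. After normalizing the noise and taking real coordinates, we obtain the model of Sec. III with $\alpha=\Lambda(W+L)/N$. If $\alpha>1$, the claim is trivial.

Otherwise, discard the noise outside the window, which has conditional mean zero. Each real coordinate of what remains of $\ell$ has the form $\mathbf w^T\mathbf u$, and $|\mathbf w|\le\|\mathbf w^T\mathbf u\|$. Now apply (2). □

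Let $\Delta(W)$ be the least loss over $\mathcal V_W$ minus the least loss over all measurable functions of the $W$-window.

**Theorem 2:** *For all $W\le J$, we have $\Delta(W)\le CN_t\Lambda^3(W+L)^2/N^2$ with $C$ absolute. If $W\to\infty$ and $W/N\to0$, then*

$$\Delta(W)=\big(C_H+o(1)\big)\Big(\frac{\kappa W}{2N}\Big)^2. \tag{8}$$

*Both statements remain true if the nonlinear detector knows $t$. A time-invariant cubic polynomial attains (8).*

The proof is in Appendix B. By the first bound and dominated convergence, (8) can be averaged over any law of the taps with $\mathbb E\Lambda^3<\infty$, including Rayleigh fading.

### C. ESN Dynamics and Their Nonlinear Gain

We consider the detector of [1] in steady state:

$$\mathbf x_{\rm res}(t)=\sigma\big(\mathbf W_{\rm res}\mathbf x_{\rm res}(t-1)+\mathbf W_{\rm in}\mathbf x(t)\big),\qquad f=\mathbf W_{\rm out}\mathbf x_{\rm res}(t)+\mathbf W_{\rm skip}\mathbf x(t).$$

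The entrywise activation $\sigma:\mathbb C\to\mathbb C$ is $\rho$-Lipschitz with $\sigma(0)=0$. For $0<\lambda<1$ and $\Gamma>0$, let $\mathcal F(\lambda,\Gamma)$ contain all such networks with

$$\rho\|\mathbf W_{\rm res}\|_{\rm op}\le\lambda,\qquad \rho\|\mathbf W_{\rm in}\|_{\rm op}\|\mathbf W_{\rm out}\|_{\rm op}\le\Gamma .$$

These are the two weight products that enter the generalization bound of [1]. The number of neurons, the activation and the skip weights are unrestricted.

In the manner of Bussgang [21], write $f=f_{\rm lin}+f_\perp$, where $f_{\rm lin}$ is the projection of $f$ on $\mathcal V_J$. The *nonlinear gain* of the network is

$$\mathcal G(f)=\mathcal L(f_{\rm lin})-\mathcal L(f)=2\operatorname{Re}\langle e_J,f\rangle-\|f_\perp\|^2. \tag{9}$$

The second equality follows from orthogonality. In particular, $\mathcal L(f)\ge\mathcal L_{\rm lin}-\mathcal G(f)$.

**Theorem 3:** *For fixed $\lambda$ and $\Gamma$, as $N\to\infty$,*

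$$\sup_{f\in\mathcal F(\lambda,\Gamma)}\mathcal G(f)=\big(C_H+o(1)\big)\Big(\frac{\kappa\,\ln N}{2N\ln(1/\lambda)}\Big)^2. \tag{10}$$

*The same formula holds if $\sigma$ is restricted to tanh, applied to real and imaginary parts.*

The proof is in Appendix C. It uses the following memory bound. Let $f_W$ be the output obtained by resetting the state to zero at time $t-W$, so that $f_W$ is a function of the $W$-window. Iterating the Lipschitz inequality, as in [1], gives $\|\mathbf x_{\rm res}\|\le C\rho\|\mathbf W_{\rm in}\|_{\rm op}/(1-\lambda)$ and

$$\|f-f_W\|\le\frac{C\Gamma\lambda^W}{1-\lambda}. \tag{11}$$

**Corollary 2:** *For all $f\in\mathcal F(\lambda,\Gamma)$ and $1\le W\le J$,*

$$\mathcal L(f)\ge\mathcal L_{\rm lin}-C\frac{W^2}{N^2}-\frac{C\Gamma\lambda^W}{1-\lambda},$$

*where $C$ does not depend on $N$, $W$, $\lambda$, $\Gamma$ or the reservoir size.*

*Proof:* We may assume $\mathcal L(f)\le N_t$ and $\|f-f_W\|\le1$, since otherwise the claim is trivial. Then $\mathcal L(f_W)\le\mathcal L(f)+C\|f-f_W\|$. Also $\mathcal L(f_W)\ge\mathcal L_{\rm lin}-\Delta(W)$. Apply Theorem 2 and (11). □

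### D. System Design Guidance

1) *Choose the reservoir size by how well it approximates the Wiener filter.* No number of neurons and no amount of training takes the loss below $\mathcal L_{\rm lin}$ by more than (10).

2) *Keep the nonlinear part of the output small.* By (19) below, if $\|f_\perp\|^2$ exceeds (10) by a fixed factor greater than four, then for large $N$ the network is worse than its own linearization. A skip connection adds a linear term without changing $f_\perp$. This is consistent with its benefit in [1], although we do not derive the optimal sizes reported there.

3) *A fixed gain requires a nearly critical reservoir.* Take $W$ to be a small multiple of $N$ in Corollary 2. If $\Gamma$ is polynomial in $N$, then beating $\mathcal L_{\rm lin}$ by a fixed amount forces $1-\lambda=O(\ln N/N)$.

## V. Evaluation of the Formulas

### A. The Flat Channel

For a single-antenna flat channel with SNR $\mu$, we have $\Pi=\mu/(1+\mu)$ and $G=1/(1+\mu)$. The sum (18) in Appendix B then has $W(W+1)/2$ equal nonzero terms, so

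$$\Delta(W)=\frac{\kappa^2\,W(W+1)}{4N^2}\,\frac{\mu^3}{(1+\mu)^5}+O\Big(\frac{W^3}{N^3}\Big).$$

Memory is useless to a linear filter on this channel, yet the nonlinear gain grows quadratically with it.

For a window inside one symbol, the complex matrix $\mathbf P=\Pi\,\mathbf U^H\mathbf U$ satisfies $\sum_{k,l}|P_{kl}|^4=\Pi^4(2W^3+W)/(3N^2)$. Passing to real coordinates multiplies this sum by a factor between one and two. By (6), $D$ has exact order $W^3/N^2$ when $W=o(N)$. The window is thus asymptotically Gaussian in relative entropy precisely when $W=o(N^{2/3})$.

### B. Typical Parameters

Since $C_H\le\mathcal L_{\rm lin}$, the squared factor in (10) bounds the leading term of the relative gain on every channel. Table I evaluates this factor. Its first row uses the values of $N$ and $\lambda$ in [1].

**TABLE I. Bound on the leading term of the relative gain, $N=1024$**

| $\lambda$ | $\ln N/\ln(1/\lambda)$ | QPSK | 16-QAM |
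|---|---|---|---|
| 0.2 | 4.3 | $4.4\times10^{-6}$ | $2.0\times10^{-6}$ |
| 0.5 | 10.0 | $2.4\times10^{-5}$ | $1.1\times10^{-5}$ |
| 0.9 | 65.8 | $1.0\times10^{-3}$ | $4.8\times10^{-4}$ |

These are values of the asymptotic formula. They are neither simulations nor certified bounds at $N=1024$, and our remainder estimates grow with the SNR.

## VI. Conclusion

On a linear MIMO-OFDM link, the nonlinearity of a contractive ESN is worth order $(\ln N/N)^2$ in test loss, however many neurons are allowed, and we have identified the constant. The results concern squared loss at fixed SNR with all subcarriers loaded. They do not cover bit error rate or nonlinear hardware such as a saturating amplifier, where nonlinear activation may be valuable. The gain of a detector whose memory is a fixed fraction of the symbol remains to be determined.

## Appendix A: Proof of Theorem 1

Write $X\equiv Y$ when $\mathbb E[X-Y\mid\mathbf r]=0$. Let $\mathcal A_l$ be the $\sigma$-field generated by $\mathbf r$ and $\{s_j:j\ne l\}$. Since $\boldsymbol\xi=\mathbf V^T\mathbf r-\mathbf K\mathbf s$, each variable $\xi_k+K_{kl}s_l$ is $\mathcal A_l$-measurable.

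Put $a=K_{ll}$ and $T_l=\xi_l+as_l$. Given $\mathcal A_l$, the law of $s_l$ is its prior tilted by $e^{T_ls-as^2/2}$. Let $R_l$ and $R_l'$ be the functions of Lemma 1 evaluated at $T_l$, and put

$$\hat u_l=u_l-R_l=(1+a)\big(s_l-\psi(T_l)\big).$$

The conditional mean and variance of $s_l$ are $\psi(T_l)$ and $\psi'(T_l)$. Hence

$$\mathbb E[\hat u_l\mid\mathcal A_l]=0,\qquad \mathbb E[s_l\hat u_l\mid\mathcal A_l]=1+R_l'. \tag{12}$$

We will use repeatedly that a variable which is odd under $(\mathbf s,\mathbf z)\mapsto(-\mathbf s,-\mathbf z)$ is centered.

*Step 1.* By (12), $\mathbf w^T\mathbf u\equiv\sum_lw_lR_l$. Lemma 1 gives $\|R_l-\bar R_l\|_4\le C\alpha^2$ and $\|R_l'\|_4\le C\alpha$. Lemma 2 now proves (2).

Let $g_l=R_l-\frac{\kappa_4}{6}\mathrm{He}(\xi_l;a)$. This variable is odd, and $g_l-\bar g_l=R_l-\bar R_l$. By Lemma 1 and $\mathbb Es=0$,

$$\bar g_l'(\xi)=\mathbb E_sR'(\xi+as)-\frac{\kappa_4}{2}(\xi^2-a)=O(a^2+\xi^4).$$

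Lemma 2 therefore yields

$$\Big\|\sum_lw_lR_l-\frac{\kappa_4}{6}\sum_lw_l\,\mathrm{He}(\xi_l;K_{ll})\Big\|\le C\sqrt\Lambda\,\alpha^2|\mathbf w|. \tag{13}$$

*Step 2.* Expanding, and then using (1) and $\mathbf P\mathbf K=\mathbf K-\mathbf P$, we find

$$\begin{aligned}\mathrm{He}(\xi_k;K_{kk})-\mathrm{He}(m_k;P_{kk})&=(\xi_k-m_k)q_k-(K_{kk}-P_{kk})\dot q_k\\&=-\sum_lP_{kl}\,(u_lq_k+K_{kl}\dot q_k).\end{aligned} \tag{14}$$

Replacing $\xi_k$ by $\xi_k+K_{kl}s_l$ makes $q_k$ and $\dot q_k$ measurable with respect to $\mathcal A_l$. Thus (12) gives

$$\hat u_l\,(q_k+K_{kl}s_l\dot q_k+K_{kl}^2s_l^2)\equiv0,\qquad (s_l\hat u_l-1-R_l')\,(\dot q_k+2K_{kl}s_l)\equiv0 .$$

Subtracting $K_{kl}$ times the second relation from the first, we obtain

$$u_lq_k+K_{kl}\dot q_k\equiv R_lq_k-K_{kl}R_l'\dot q_k-K_{kl}^2h_l,\qquad h_l=2s_l(1+R_l')-s_l^2\hat u_l .$$

Inserting this in (14) gives

$$\sum_kw_k\big[\mathrm{He}(\xi_k;K_{kk})-\mathrm{He}(m_k;P_{kk})\big]\equiv-Z_0+Z_1+Z_2, \tag{15}$$

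where

$$Z_0=\sum_{k,l}w_kP_{kl}\,q_kR_l,\qquad Z_1=\sum_{k,l}w_kP_{kl}K_{kl}\,\dot q_kR'_l,\qquad Z_2=\sum_{k,l}w_kP_{kl}K_{kl}^2\,h_l .$$

*Step 3.* We show that each $Z_i$ has norm at most $C\Lambda\alpha^2|\mathbf w|$. Note that

$$\sum_lP_{kl}^2\le\alpha,\qquad \sum_lK_{kl}^2\le\Lambda\alpha,\qquad |K_{kl}|\le\alpha .$$

The variable $Z_0$ is odd. Apply Lemma 3 with $\eta=\sqrt\alpha$, $\gamma=C\alpha$ and $\|\mathbf A\|_F\le\sqrt\alpha\,|\mathbf w|$.

In $Z_1$, split $R_l'$ into its centered part and its mean. The centered part contributes an odd variable. Lemma 3 applies to it with $\eta=1$, $\gamma=C\sqrt\alpha$ and $\|\mathbf A\|_F\le\alpha^{3/2}|\mathbf w|$. Since $|\mathbb ER_l'|\le C\alpha$, the mean contributes $\sum_kc_k\dot q_k$ with $|c_k|\le C\sqrt\Lambda\,\alpha^2|w_k|$. The first part of Lemma 3 bounds this sum.

In $Z_2$, each $h_l$ is odd, local and bounded, with bounded $\xi$-derivative. By (F1), $\|\mathbf P\circ\mathbf K\circ\mathbf K\|_{\rm op}\le\alpha^2$. Apply Lemma 2.

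Conditional expectation contracts the $L^2$ norm, so (13) and (15) prove (3). Finally, (4) follows from (2), (3) and Lemma 4. □

## Appendix B: Proof of Theorem 2

Put $\delta_W=\mathbb E_We_W$. The best detector that knows $t$ gains exactly $\|\delta_W\|^2$, so $\Delta(W)\le\|\delta_W\|^2$. Lemma 5 and $\|e_W\|^2\le N_t$ give the first claim.

Now let $W'=W+L$ and $\varepsilon=W/N\to0$. Call $t$ *regular* if the last $W'$ transmitted samples lie in one symbol and $4t\bmod N\notin[0,4W')$. Only a fraction $O(\varepsilon)$ of the positions is irregular. The proof of Lemma 5 applies at each $t$, so these positions contribute $O(\varepsilon^3)$ to $\|\delta_W\|^2$.

*1) The cubic correction.* Fix a regular $t$ and one output coordinate. Let $G_{a,i}$ be the coefficient of $\tilde x_i(t-a)$ in that coordinate of $e_W$. Let $\hat x_{a,i}$ be the LMMSE estimate of $\tilde x_i(t-a)$ from the window, for $0\le a<W'$. These estimates have covariance

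$$\boldsymbol\Pi^W=\mathbf I-(\mathbf I+\sigma_n^{-2}\mathcal H^H\mathcal H)^{-1}.$$

In complex coordinates the error is $\sum_{k,i}w_{ki}u_{ki}$, and

$$w_{ki}=N^{-1/2}\sum_aG_{a,i}\,\omega^{k(t-a)},\qquad m_{ki}=N^{-1/2}\sum_a\hat x_{a,i}\,\omega^{-k(t-a)},\qquad \mathbf P=\mathbb E\,\mathbf m\mathbf m^H .$$

From here on a bar denotes complex conjugation. We translate Theorem 1 using $\kappa_4=2\kappa$ and the identity

$$\varphi(\zeta):=(\operatorname{Re}\zeta)^3+\mathrm i(\operatorname{Im}\zeta)^3=\tfrac14\big(3|\zeta|^2\zeta+\bar\zeta^3\big). \tag{16}$$

By (3), the chosen coordinate of $\delta_W$ is within $O(\varepsilon^2)$ in $L^2$ of

$$Q=\kappa\sum_{k,i}w_{ki}\Big[\tfrac12\big(|m_{ki}|^2-2P_{ki,ki}\big)m_{ki}+\tfrac16\bar m_{ki}^3\Big].$$

By (4), its mean square is within $O(\varepsilon^3)$ of

$$\kappa^2\sum_{k,i,l,j}w_{ki}\bar w_{lj}\Big[\tfrac12|P_{ki,lj}|^2P_{ki,lj}+\tfrac16\bar P_{ki,lj}^3\Big].$$

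We now sum over $k$. The terms containing $\bar m^3$ or $\bar P^3$ survive only if $4t=a_0+a_1+a_2+a_3$ modulo $N$ for some lags in $[0,W')$, which regularity excludes. In all other terms $t$ cancels. In the cubic terms the sum forces $a_1+a_2-a_3=a_0$, because $2W'<N$. Thus $Q$ is the same polynomial at every regular $t$:

$$Q=\frac{\kappa}{2N}\sum_i\sum_{a_1+a_2-a_3=a_0}G_{a_0,i}\,\hat x_{a_1,i}\,\hat x_{a_2,i}\,\overline{\hat x_{a_3,i}}\;+\;\text{a fixed linear filter}. \tag{17}$$

In the same way, the main term of the mean square becomes

$$\frac{\kappa^2}{2N^2}\sum_{i,j,a_0,b_0}G_{a_0,i}\bar G_{b_0,j}\,\Phi_{ij}(a_0,b_0),\qquad \Phi_{ij}(a_0,b_0)=\sum_{\substack{a_1+a_2-a_3=a_0\\ b_1+b_2-b_3=b_0}}\Pi^W_{a_1i,b_1j}\,\Pi^W_{a_2i,b_2j}\,\overline{\Pi^W_{a_3i,b_3j}} . \tag{18}$$

*2) The limit.* We use the standard argument for inverses of band matrices [22]. In the series

$$\mathbf I-\boldsymbol\Pi^W=\Lambda^{-1}\sum_{\nu\ge0}\big(\mathbf I-\Lambda^{-1}(\mathbf I+\sigma_n^{-2}\mathcal H^H\mathcal H)\big)^\nu,$$

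term $\nu$ has block bandwidth at most $\nu L$ and norm at most $(1-1/\Lambda)^\nu$. Hence $|\Pi^W_{ai,bj}|\le C\vartheta^{|a-b|}$ for some $\vartheta<1$, uniformly in $W$.

Away from its first and last $L$ block rows, $\mathcal H^H\mathcal H$ is Toeplitz with symbol $\mathbf H^H\mathbf H$. The block $\boldsymbol\Pi^W_{a,a+d}$ therefore tends to the coefficient of $e^{-\mathrm id\theta}$ in $\boldsymbol\Pi(\theta)$ as $a\to\infty$ and $W-a\to\infty$.

For any $a_0$, at most $W'^2$ triples satisfy $a_1+a_2-a_3=a_0$. For fixed $a_0$ their number is $(\frac12+o(1))W^2$, and only $O(W)$ of them have an entry within a fixed distance of an endpoint. Write $b_\nu=a_\nu+d_\nu$ and apply dominated convergence in $(d_1,d_2,d_3)$. This gives

$$W^{-2}\Phi_{ij}(a_0,b_0)\to\tfrac12\widehat\Psi_{ij}(b_0-a_0),$$

where $\widehat\Psi_{ij}(d)$ is the coefficient of $e^{-\mathrm id\theta}$ in $\Psi_{ij}$.

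The same estimates bound $W^{-2}|\Phi_{ij}|$ by a fixed summable function of $b_0-a_0$. The matrices $W^{-2}\Phi$ are therefore uniformly bounded on $\ell^2$. Projections onto increasing subspaces converge, so the coefficients $G_{a,i}$ converge in $\ell^2$ to those of $\mathbf G(\theta)$. Summing (18) over the output coordinates and applying Parseval's identity, we obtain

$$\|\delta_W\|^2=\big(C_H+o(1)\big)(\kappa W/2N)^2 .$$

*3) Time-invariant attainment.* Let $Q$ now denote the vector of polynomials (17). At an irregular $t$, the window has the same covariance as at a regular one. It is still a linear image of independent symbols plus Gaussian noise, so Lemma 4 shows that $Q$ has norm $O(\varepsilon)$ there. Consequently,

$$\|Q-\delta_W\|^2=O(\varepsilon^4)+O(\varepsilon)\,O(\varepsilon^2)=O(\varepsilon^3).$$

Adding $Q$ to the best linear filter lowers its loss by $\|\delta_W\|^2-\|Q-\delta_W\|^2$. This proves (8). □

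## Appendix C: Proof of Theorem 3

Constants here may depend on $\lambda$ and $\Gamma$. In both parts we choose $W\sim\ln N/\ln(1/\lambda)$ and put $\varepsilon=W/N$ and $\delta=\mathbb E_We_J$. Since $e_J-e_W\perp\mathcal V_W$ and $\|e_J-e_W\|\to0$, Lemma 5 gives $\|\delta-\delta_W\|=o(\varepsilon)$. By Appendix B, $\|\delta\|^2$ has the form of the right side of (10).

*1) Upper bound.* Take $W=\lceil\ln N/\ln(1/\lambda)\rceil$. By (9), adding an element of $\mathcal V_J$ to $f$ does not change $\mathcal G(f)$, so we may remove the skip connection. Then the state bound and (11) give

$$\|f_W\|\le C,\qquad \|f-f_W\|\le C/N,\qquad \|f-f_{2W}\|\le C/N^2 .$$

Applying Lemma 5 to the windows $W$ and $2W$, we get

$$\langle e_J,f\rangle=\langle\delta,f_W\rangle+\langle\mathbb E_{2W}e_J,\,f_{2W}-f_W\rangle+\langle e_J,\,f-f_{2W}\rangle=\langle\delta,f\rangle+O(\varepsilon/N).$$

Let $\ell$ be the component of $f_{\rm lin}$ orthogonal to $\mathcal V_W$. By Lemma 5,

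$$\|\ell\|^2=\langle\ell,f\rangle=\langle\mathbb E_W\ell,f_W\rangle+\langle\ell,f-f_W\rangle\le C\varepsilon\|\ell\|,$$

so $\|\ell\|\le C\varepsilon$. Since $\delta\perp\mathcal V_W$, it follows that $\langle\delta,f_{\rm lin}\rangle=\langle\delta,\mathbb E_W\ell\rangle=O(\varepsilon^3)$. Substitution in (9) gives, uniformly over $\mathcal F(\lambda,\Gamma)$,

$$\mathcal G(f)=\|\delta\|^2-\|f_\perp-\delta\|^2+O(\varepsilon/N). \tag{19}$$

As $\varepsilon/N=o(\varepsilon^2)$, the upper bound follows.

*2) Lower bound.* Take $W=\lfloor(\ln N-\sqrt{\ln N})/\ln(1/\lambda)\rfloor$. We realize the polynomial $Q$ of (17) by a tanh network, up to a linear filter.

The cubic part of $Q$ is a sum of $O(W^3)$ monomials $X_1X_2\bar X_3$ in entries of the window, with coefficients of size $O(W^3/N)$. By (16), averaging

$$\bar\omega_1\bar\omega_2\,\omega_3\,\varphi(\omega_1X_1+\omega_2X_2+\omega_3X_3)$$

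over all eighth roots of unity $\omega_1,\omega_2,\omega_3$ gives $\frac32X_1X_2\bar X_3$. Thus, modulo $\mathcal V_W$, we have $Q=\sum_\nu\mathbf c_\nu\varphi(\ell_\nu)$ with $O(W^3)$ terms and $|\mathbf c_\nu|\le CW^3/N$. Each $\ell_\nu$ is a sum of three window entries with unimodular coefficients.

The tanh activation satisfies $\sigma(\zeta)=\zeta-\varphi(\zeta)/3+O(|\zeta|^5)$ for all $\zeta$. Put $\beta=W^{-3}$ and

$$f=-3\beta^{-3}\sum_\nu\mathbf c_\nu\,\sigma(\beta\ell_\nu).$$

Modulo $\mathcal V_W$, this equals a function $f^*$ of the window with $\|f^*-Q\|\le CW^6\beta^2/N=o(\varepsilon)$. Hence $\|f^*-\delta\|=o(\varepsilon)$, and (9) gives

$$\mathcal G(f)=\mathcal G(f^*)\ge2\operatorname{Re}\langle\delta,f^*\rangle-\|f^*\|^2=\|\delta\|^2-o(\varepsilon^2).$$

It remains to meet the weight constraints. First allow linear neurons. Use a delay line that stores $\lambda^{-W}\lambda_1^a\,\mathbf x(t-a)$ for $0\le a<W$, where $\lambda_1=\lambda(1-1/W)$. Add one tanh neuron for each $\nu$. It forms $\beta\ell_\nu$ from the current input and the previous state of the delay line.

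Since $\lambda^{-W}\lambda_1^a\ge1/4$, each tanh neuron has at most three nonzero incoming weights, all of size $O(\beta)$. Their block has norm $O(W^{3/2}\beta)$, which is at most $\lambda/W$ for large $N$. Hence $\|\mathbf W_{\rm res}\|_{\rm op}\le\lambda$. Moreover,

$$\|\mathbf W_{\rm in}\|_{\rm op}\|\mathbf W_{\rm out}\|_{\rm op}\le C\lambda^{-W}\,W^{14}/N\le CW^{14}e^{-\sqrt{\ln N}}\to0,$$

so this product is eventually below $\Gamma$.

Finally, replace each linear neuron by $n$ identical tanh neurons, and scale their incoming and outgoing weights by $n^{-1/2}$. This composes the weight matrices with isometries and preserves their spectral norms. Each group acts as one neuron with activation $\sqrt n\,\sigma(\cdot/\sqrt n)$, which tends to the identity locally uniformly.

The network is acyclic, and its output is bounded uniformly in $n$. The output therefore converges to $f$ in $L^2$ as $n\to\infty$. Since $\mathcal G$ is continuous in $L^2$, the lower bound follows. □

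## References

[1] S. Jere, R. Safavinejad, and L. Liu, "Theoretical foundation and design guideline for reservoir computing-based MIMO-OFDM symbol detection," *IEEE Trans. Commun.*, 2023, doi: 10.1109/TCOMM.2023.3263874.

[2] S. S. Mosleh, L. Liu, C. Sahin, Y. R. Zheng, and Y. Yi, "Brain-inspired wireless communications: Where reservoir computing meets MIMO-OFDM," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 29, no. 10, 2018.

[3] Z. Zhou, L. Liu, and H.-H. Chang, "Learning for detection: MIMO-OFDM symbol detection through downlink pilots," *IEEE Trans. Wireless Commun.*, vol. 19, no. 6, 2020.

[4] L. Gonon, L. Grigoryeva, and J.-P. Ortega, "Risk bounds for reservoir computing," *J. Mach. Learn. Res.*, vol. 21, no. 240, 2020.

[5] S. Jere, L. Zheng, K. Said, and L. Liu, "Towards xAI: Configuring RNN weights using domain knowledge for MIMO receive processing," arXiv:2410.07072, 2024.

[6] M. Tasin and M. A. Arafat, "What does a learned post-equalizer correct in AFDM: Pilot-induced Bussgang gain mismatch under power amplifier nonlinearity and phase noise," arXiv:2611.35616, 2026.

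[7] S. Wei, D. L. Goeckel, and P. A. Kelly, "Convergence of the complex envelope of bandlimited OFDM signals," *IEEE Trans. Inf. Theory*, vol. 56, no. 10, 2010.

[8] P. Hall and K.-C. Li, "On almost linearity of low dimensional projections from high dimensional data," *Ann. Statist.*, vol. 21, no. 2, 1993.

[9] G. Reeves, "Conditional central limit theorems for Gaussian projections," arXiv:1612.09252, 2016.

[10] S. G. Bobkov, G. P. Chistyakov, and F. Götze, "Fisher information and the central limit theorem," *Probab. Theory Relat. Fields*, vol. 159, 2014.

[11] S. Bubeck and S. Ganguly, "Entropic CLT and phase transition in high-dimensional Wishart matrices," arXiv:1509.03258, 2015.

[12] C.-S. Deng, L. Wang, and L. Xu, "Quantitative bounds for high dimensional entropic CLT," arXiv:2604.05861, 2026.

[13] "A dimension-free bound for the entropic central limit theorem," arXiv:2612.22618, 2026.

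[14] S. Chatterjee, "Stein's method for concentration inequalities," *Probab. Theory Relat. Fields*, vol. 138, 2007.

[15] D. Guo, Y. Wu, S. Shamai, and S. Verdú, "Estimation in Gaussian noise: Properties of the minimum mean-square error," *IEEE Trans. Inf. Theory*, vol. 57, no. 4, 2011.

[16] R. A. Horn and C. R. Johnson, *Topics in Matrix Analysis*. Cambridge Univ. Press, 1991, ch. 5.

[17] P. Whittle, "Bounds for the moments of linear and quadratic forms in independent variables," *Theory Probab. Appl.*, vol. 5, no. 3, 1960.

[18] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Lecture Notes in Math., vol. 1206. Springer, 1986.

[19] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013, ch. 3.

[20] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, no. 4, 2005.

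[21] J. J. Bussgang, "Crosscorrelation functions of amplitude-distorted Gaussian signals," MIT Res. Lab. Electron., Tech. Rep. 216, 1952.

[22] S. Demko, W. F. Moss, and P. W. Smith, "Decay rates for inverses of band matrices," *Math. Comp.*, vol. 43, no. 168, 1984.
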